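# Serial Cycle-to-Clique Networks Separate Some k-WL-Equivalent Graphs for Every Choice of Cycle Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cycle to Clique graph neural network (Cy2C-GNN) of Choi et al. turns each member of a cycle basis into a clique. Its known advantage over the 3-dimensional Weisfeiler-Lehman (3-WL) test depends on a favorable basis. We ask what remains when an adversary chooses the bases of both graphs. We study the serial form of the network, in which one clique layer feeds conventional layers.

For every $k$, we construct $k$-WL-equivalent graphs with node attributes and $O(k^2)$ nodes that one clique layer and five conventional layers distinguish for *every* pair of cycle bases. A divisibility argument shows that no basis has enough cycles to respect the symmetries of these graphs. For bases obtained from spanning trees, three conventional layers suffice on unattributed graphs of bounded degree with $O(k)$ nodes, which is the optimal order. A version of the first construction on $n$ nodes tolerates generating families of $\Omega(n^2/k^2)$ cycles. In contrast, $n^2$ cycles let the adversary defeat the network on every 4-WL-equivalent pair.

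## 1 Introduction

Conventional graph neural networks (GNNs) are no more discriminative than color refinement (Xu et al., 2019). Choi et al. (2023) strengthen them with a layer that aggregates over all nodes sharing a basis cycle with a given node. Their Theorem 4.3 gives a criterion for distinguishing graphs by the lengths of chordless cycles. Their Remark A.37 applies it to the rook's graph and the Shrikhande graph, on which 3-WL fails.

A cycle basis, however, is not determined by the graph. Some bases make these two graphs look identical to the network, and two bases can make one graph look different from itself. A guarantee that is independent of the node numbering and of the extraction algorithm has to cover all bases at once.

One might expect such guarantees to stop at a low level of the WL hierarchy, since an adversary can try to choose the basis symmetrically. We show that, for the serial form of the network, they stop at no fixed level. There are graphs in which every cycle basis breaks symmetry in many places, and a single clique layer detects this.

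The paper makes three contributions.

1. **Limits:** The chordless cycle criterion never applies to a minimum cycle basis of a 5-WL-equivalent pair. No separation of a 4-WL-equivalent pair on $n$ nodes survives all generating families of at most $n^2$ cycles. (Propositions 3.2 and 3.3, Section 3)

2. **All cycle bases:** For every $k$, a serial network of constant depth separates a $k$-WL-equivalent pair of attributed graphs with $O(k^2)$ nodes, whichever bases it is given. Attributes are unnecessary if six conventional layers precede the clique layer. (Theorem 4.3 and Corollary 4.4, Section 4)

3. **All spanning trees:** For fundamental bases, unattributed graphs with $O(k)$ nodes and maximum degree 10 suffice. One decision rule works for every $k$. (Theorem 4.5, Section 4)

## 2 Related Works

**Cycle-to-Clique networks** Graphs are finite and simple, and $X_v$ denotes the attribute of a node $v$. A *generating family* is a set $\mathcal B$ of cycles that spans the cycle space over $\mathbb F_2$. A *cycle basis* is a linearly independent generating family. A basis is *minimum* if it has least total length. It is *fundamental* if its members are the cycles closed by the non-tree edges of a spanning tree.

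Let $\mathcal C(v)$ be the union of the node sets of the members of $\mathcal B$ through $v$. This is the row of $v$ in the clique adjacency matrix of Choi et al.

**Definition 2.1.** Put
$$
\chi_0(v)=\big(X_v,\{\!\{X_w:w\in\mathcal C(v)\}\!\}\big),\qquad
\chi_{t+1}(v)=\big(\chi_t(v),\{\!\{\chi_t(w):w\in N(v)\}\!\}\big).
$$
The *serial Cy2C representation* with $t$ conventional layers is the multiset
$$
R_t(G,\mathcal B)=\{\!\{\chi_t(v):v\in V(G)\}\!\}.
$$

A network with injective aggregation, combination and readout functions computes an injective encoding of $R_t$. Suppose that $R_t(G,\mathcal B)\ne R_t(H,\mathcal B')$ for all bases $\mathcal B,\mathcal B'$. Then a suitable readout returns $0$ on $G$ and $1$ on $H$ regardless of the basis.

The wiring matters. The equations in Section 4 of Choi et al. (2023) run the clique layer *in parallel* with the conventional layers, with separate readouts. Their Sections 5 and 6 describe it as placed in front of those layers, and the later transformer of Choi et al. (2024) does pass its output to subsequent message passing. Our constructions need this serial wiring. The limits in Section 3 hold for both wirings, because $R_t$ determines the parallel output.

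**Weisfeiler-Lehman tests** For $k\ge2$, write $G\equiv_kH$ if $k$-WL does not distinguish $G$ and $H$. We use the indexing in which 3-WL fails on strongly regular graphs with equal parameters. The following statements are equivalent (Cai et al., 1992; Hella, 1996; see Grohe, 2021, for the indexing).

- $G\equiv_kH$.
- $G$ and $H$ satisfy the same sentences of the $k$-variable counting logic $\mathsf C^k$.
- Duplicator wins the bijective $k$-pebble game on $G$ and $H$.

In each round of the game, Spoiler lifts one of $k$ pairs of pebbles and Duplicator names a bijection $V(G)\to V(H)$. Spoiler then places the pair on a node and its image. Duplicator wins if the pebbles always define an isomorphism of induced attributed subgraphs. In a winning position, the pebbled tuples satisfy the same $\mathsf C^k$ formulas.

**Improvements** Choi et al. (2024) extend the chordless cycle criterion and the 3-WL separation to their transformer. The closest work on the choice of basis is CycleNet (Yan et al., 2023). It avoids the choice by encoding the orthogonal projector onto the cycle space, which separates some 3-WL-equivalent pairs. It also uses the lengths in a minimum basis to separate a 4-WL-equivalent pair. We know of no earlier separation beyond 3-WL that holds for the clique adjacency matrices of all bases.

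Requiring correctness for every choice of auxiliary data is also the theme of work on GNNs with node identifiers (Soeteman et al., 2026). Identifiers always break all symmetry, whereas a clique adjacency matrix may break none.

**Techniques** Encoding linear systems as WL-equivalent graphs is due to Cai et al. (1992); see Atserias et al. (2009) for systems over other groups. Our use of expanding and random systems follows Ben-Sasson & Wigderson (2001) and Atserias & Dawar (2019). Berkholz & Grohe (2017) combine different primes for another purpose. Appendix A.2 reproves the standard facts that we need. The new ingredients are Lemmas 4.2 and A.4, which force a cycle basis to break symmetry.

## 3 Cycle Bases and Weisfeiler-Lehman Tests

We first examine how the known separation depends on the basis.

*Example* 3.1. The rook's graph and the Shrikhande graph are 6-regular. Both contain the torus $C_4\square C_4$ on $\mathbb Z_4^2$ as a spanning subgraph. The former adds the differences $(2,0)$ and $(0,2)$, and the latter adds $\pm(1,1)$.

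The torus is Hamiltonian, so each graph has a fundamental basis containing a Hamiltonian cycle. For these bases, $\mathcal C(v)$ is the whole node set. With constant attributes, the representations $R_t$ then agree for all $t$.

Keeping only the basis cycles of length 5, as in the argument of Choi et al., does not remove the dependence. The cycle space of the torus is generated by 4-cycles, and each additional edge forms a triangle with two torus edges. So both graphs have bases without any 5-cycle.

The difficulty is not particular to this pair. The criterion of Choi et al. asks for a chordless cycle in the chosen basis of $G$ whose length is not that of any chordless cycle of $H$.

**Proposition 3.2.** *Suppose that $G\equiv_5H$. For every cycle $C$ in a minimum cycle basis of $G$, the graph $H$ has a chordless cycle of the same length as $C$.*

A separation at high levels of the hierarchy that holds for all bases therefore needs another mechanism. The next statement shows that this mechanism must use the small size of a basis, and not only its spanning property.

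**Proposition 3.3.** *Suppose that $G\equiv_4H$ and that both graphs have $n$ nodes. They have generating families $\mathcal B,\mathcal B'$ of at most $n^2$ cycles such that $R_t(G,\mathcal B)=R_t(H,\mathcal B')$ for every $t$.*

Both propositions are proved in Appendix A.1.

## 4 Separations for Every Cycle Basis

**Motivation** Let a node have two groups of neighbors of degree two, with coprime sizes $a$ and $a'$. A cycle contains at most one pair consisting of a node from each group. Suppose that some such pair is covered, and that the number of covered pairs at a node is constant within each group. Then the total number of covered pairs is divisible by $aa'$, so at least $aa'$ cycles are needed. Yet the two groups contribute only $O(a+a')$ edges to the graph. A basis can thus be too small to treat them evenly. We attach such a gadget to every index of a linear system.

**Definition 4.1.** Let $\mathcal E$ be a list of 3-element subsets of $[u]=\{1,\dots,u\}$, and let $p_1,\dots,p_4$ be distinct primes. Choose $b_{ej}\in\mathbb F_{p_j}$ for $e\in\mathcal E$ and $j\in[4]$. These data define four linear systems,
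$$
\sum_{i\in e}x_{ij}=b_{ej}\quad\text{in }\mathbb F_{p_j}\qquad(e\in\mathcal E).\tag{1}
$$

The graph $G_b$ has a root $\rho$, a *hub* $z_i$ for each $i\in[u]$, and the nodes listed below. Its edges are those in the last column.

| Kind | Node | Range | Joined to |
|---|---|---|---|
| value | $y_{ij}(x)$ | $x\in\mathbb F_{p_j}$ | $\rho$ |
| port | $o_{ij}(x)$ | $x\in\mathbb F_{p_j}$ | (see the next two rows) |
| offset | $f_{ijd}(x)$ | $d,x\in\mathbb F_{p_j}$ | $o_{ij}(x),\ y_{ij}(x+d)$ |
| equation | $q_{ej}\big((x_i)_{i\in e}\big)$ | $x_i\in\mathbb F_{p_j},\ \sum_{i\in e} x_i=b_{ej}$ | $o_{ij}(x_i)$ for $i\in e$ |
| pair | $w_i^+(x_1,x_2)$ | $x_j\in\mathbb F_{p_j}$ | $y_{i1}(x_1),\ y_{i2}(x_2)$ |
| pair | $w_i^-(x_3,x_4)$ | $x_j\in\mathbb F_{p_j}$ | $y_{i3}(x_3),\ y_{i4}(x_4)$ |
| spoke | $s_i^+(x_1,x_2)$ | $x_j\in\mathbb F_{p_j}$ | $w_i^+(x_1,x_2),\ z_i$ |
| spoke | $s_i^-(x_3,x_4)$ | $x_j\in\mathbb F_{p_j}$ | $w_i^-(x_3,x_4),\ z_i$ |

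The entries in parentheses are the *coordinates* of a node. The rest of its name, including subscripts and superscripts, is its *type*. The attribute of a node is a real number encoding its type. The graph $G_b$ is connected.

Given a family $\mathcal B$, call $(x_1,\dots,x_4)$ *covered at $i$* if some member of $\mathcal B$ contains both $s_i^+(x_1,x_2)$ and $s_i^-(x_3,x_4)$. Let $m_{ij}(x)$ be the number of tuples covered at $i$ with $x_j=x$.

**Lemma 4.2.** *Let $\mathcal B$ be a generating family of $G_b$ with fewer than $p_1p_2p_3p_4$ members. For each $i\in[u]$, at least one of the functions $m_{i1},\dots,m_{i4}$ is not constant.*

**Discriminative power** A nonconstant function on a prime field has no nonzero period. The functions $m_{ij}$ therefore give distinct names to all values of many variables. The network uses these names to read the right-hand sides of (1). The adversary controls which variables are named, so we use systems that are unsatisfiable on every large set of variables.

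**Theorem 4.3.** *There is an absolute constant $K$ with the following property. For all integers $k\ge2$ and $P\ge1$, there are connected graphs $G\equiv_kH$ with node attributes, each with at most $KkP^2$ nodes and at most $KkP^2$ edges, such that*
$$
R_5(G,\mathcal B)\ne R_5(H,\mathcal B')
$$
*for all generating families $\mathcal B,\mathcal B'$ of at most $P^4$ cycles.*

*In particular, $P=\lceil\sqrt{Kk}\,\rceil$ gives graphs with $O(k^2)$ nodes and edges for which this holds for all cycle bases $\mathcal B,\mathcal B'$.*

These graphs have $n\ge P^2$ nodes, and $P^4\ge n^2/(Kk)^2$. By Proposition 3.3, the number of cycles tolerated is optimal up to a constant factor for each fixed $k\ge4$.

**Corollary 4.4.** *For every $k\ge2$, there are connected graphs $G\equiv_kH$ with constant attributes and $O(k^2)$ nodes that are distinguished, for all pairs of cycle bases, by six conventional layers followed by one clique layer and five conventional layers.*

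**Bases from spanning trees** Fundamental bases leave the adversary less freedom, and gadgets of constant size then suffice.

**Theorem 4.5.** *For every $k\ge2$, there are connected graphs $G\equiv_kH$ with constant attributes, maximum degree 10 and $O(k)$ nodes such that*
$$
R_3(G,\mathcal B)\ne R_3(H,\mathcal B')
$$
*for all fundamental bases $\mathcal B,\mathcal B'$. Moreover, there is a $\{0,1\}$-valued function $\psi$, independent of $k$, such that for every fundamental basis $\sum_v\psi(\chi_3(v))$ is even on $G$ and odd on $H$.*

The size is optimal up to a constant factor, since $k$-WL-equivalent graphs on at most $k$ nodes are isomorphic. The proofs for this section are in Appendices A.3 and A.4.

**Computational complexity** These networks have constant depth, and each layer sends at most $n^2$ messages. A WL test needs dimension $\Omega(\sqrt n)$ for the pairs in the last sentence of Theorem 4.3, and $\Omega(n)$ for those in Theorem 4.5. These are statements about representation. In Theorem 4.3 and Corollary 4.4, the message size and the readout may depend on the pair.

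## 5 Conclusion

On suitable graphs, one clique layer in front of a few conventional layers exceeds any prescribed level of the WL hierarchy, even when the cycle bases are adversarial. This power comes from the shortage of cycles in a basis, and it disappears once quadratically many cycles are allowed. Example 3.1 shows that no such guarantee holds for all non-isomorphic pairs.

Two questions remain open. We do not know whether $O(k^2)$ nodes can be reduced to $O(k)$ for arbitrary bases. We also do not know whether the parallel wiring admits separations of this kind.

## A Proofs

### A.1 Proofs of Propositions 3.2 and 3.3

*Proof of Proposition 3.2.* We first recall why $C$ is isometric. If two of its nodes were joined by a path shorter than both arcs between them, then $C$ would be a sum of shorter cycles. One of those cycles could replace $C$ in the basis, contradicting minimality.

Let $L$ be the length of $C$ and put $h=\lfloor(L-1)/2\rfloor$. List $C$ as
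$$
v,\ a_1,\dots,a_h,\ (c),\ a_h',\dots,a_1',
$$
where $c$ is present exactly when $L$ is even. Call the distance from $v$ the *level* of a node. Then $a_i$ and $a_i'$ have level $i$, and $c$ has level $h+1$.

In the 5-pebble game, Spoiler keeps one pebble on $v$. He pebbles the levels of $C$ in order, retaining each level while he pebbles the next. Duplicator follows a winning strategy. Distances are expressible with three variables, so her answers have the same levels with respect to her answer to $v$.

Answers whose levels differ by at least two are therefore distinct and nonadjacent. Nodes on equal or consecutive levels were pebbled simultaneously, so equality and adjacency between them are preserved. The answers thus induce a cycle of length $L$ in $H$. ∎

*Proof of Proposition 3.3.* In each graph, start with a basis. For each pair of distinct nodes that lie on a common cycle, add one such cycle. The family has at most $2\binom n2\le n^2$ members. Now $w\in\mathcal C(v)$ holds exactly when $v$ and $w$ lie on a common cycle of the graph.

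On graphs with $n$ nodes, the statement "$x$ and $y$ are joined by a path avoiding $z$" is expressible with four variables, by reusing variables along the path. There are three cases.

- Distinct nonadjacent nodes lie on a common cycle exactly when they are connected and no third node separates them. This is Menger's theorem.
- Adjacent nodes $v,w$ lie on a common cycle exactly when some neighbor $x\ne w$ of $v$ is joined to $w$ by a path avoiding $v$.
- We have $v\in\mathcal C(v)$ exactly when $v$ lies on a common cycle with some neighbor.

So one $\mathsf C^4$ formula defines the relation $w\in\mathcal C(v)$ in both graphs. By induction on $t$, each color of $\chi_t$ is defined by a $\mathsf C^4$ formula, the same in both graphs. Since $G\equiv_4H$, each color occurs equally often in them. ∎

### A.2 Linear systems and the pebble game

Let $r\ge1$ and $\varepsilon>0$. A list $\mathcal E$ of triples is *$(r,\varepsilon)$-expanding* if, for every sublist of $\ell\le r$ triples, at least $\varepsilon\ell$ indices lie in exactly one triple of the sublist.

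**Lemma A.1.** *There is $\alpha>0$ such that, for all large $u$, some list $\mathcal E$ of $1000u$ triples in $[u]$ has the following properties.*

1. *It is $(\alpha u,1/2)$-expanding.*
2. *For every prime $p$ there is $b\in\mathbb F_p^{\mathcal E}$ such that, for every $U\subseteq[u]$ with $|U|\ge u/4$, the equations $\sum_{i\in e}x_i=b_e$ with $e\subseteq U$ have no common solution.*

*Proof.* Choose the triples independently and uniformly. Let $1\le\ell\le u/2$ and $v=\lfloor7\ell/4\rfloor$. The probability that some $\ell$ triples cover at most $v$ indices is at most
$$
\binom{1000u}{\ell}\binom uv\Big(\frac vu\Big)^{3\ell}
\le\Big(\frac{1000\mathrm eu}{\ell}\Big)^{\ell}\mathrm e^{2\ell}\Big(\frac{2\ell}u\Big)^{5\ell/4}
=\big(K_0(\ell/u)^{1/4}\big)^\ell,
$$
where $K_0=1000\,\mathrm e^3\,2^{5/4}$. For $\alpha=(4K_0)^{-4}$, the sum of these bounds over $1\le\ell\le\alpha u$ is at most $1/3$.

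Suppose that $\ell$ triples cover at least $7\ell/4$ indices, and that $a$ of these are covered exactly once. Then $3\ell\ge a+2(7\ell/4-a)$, so $a\ge\ell/2$. Hence property 1 holds with probability at least $2/3$.

For large $u$, a fixed set of at least $u/4$ indices contains a random triple with probability at least $1/100$. By Chernoff's bound, it contains at most $5u$ triples with probability at most $\mathrm e^{-10u/8}$. Since $2^u\mathrm e^{-10u/8}\to0$, some list satisfies property 1 and has more than $5u$ triples in every such set.

Fix this list and choose $b$ uniformly. By a union bound over sets and assignments, property 2 fails with probability at most $2^up^up^{-5u}<1$. ∎

**Lemma A.2.** *Let $\mathcal E$ be $(r,\varepsilon)$-expanding, let $\mathbb F$ be a field, and let $b\in\mathbb F^{\mathcal E}$. There are nonempty sets $S_D\subseteq\mathbb F^D$, one for each $D\subseteq[u]$ with $|D|\le\varepsilon r/2$, with two properties.*

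1. *Each $\sigma\in S_D$ satisfies all equations with $e\subseteq D$.*
2. *For $D\subseteq D'$, restriction maps $S_{D'}$ onto $S_D$.*

*Proof.* For $\lambda\in\mathbb F^{\mathcal E}$ put $\Phi(\lambda)=\sum_e\lambda_e\mathbf 1_e\in\mathbb F^u$. Regard $\mathbb F^D$ as a coordinate subspace of $\mathbb F^u$, and let
$$
\Lambda_D=\{\lambda:|\operatorname{supp}\lambda|\le r,\ \Phi(\lambda)\in\mathbb F^D\}.
$$
For $\lambda\in\Lambda_D$, expansion gives
$$
\varepsilon|\operatorname{supp}\lambda|\le|\operatorname{supp}\Phi(\lambda)|\le\varepsilon r/2.
$$
So members of $\Lambda_D$ have support of size at most $r/2$, and $\Lambda_D$ is a subspace. The first inequality also shows that $\Phi$ is injective on $\Lambda_D$. Define
$$
S_D=\{\sigma\in\mathbb F^D:\langle\Phi(\lambda),\sigma\rangle=\langle\lambda,b\rangle\text{ for all }\lambda\in\Lambda_D\}.
$$
Taking unit vectors for $\lambda$ gives property 1. Restriction maps $S_{D'}$ into $S_D$ because $\Lambda_D\subseteq\Lambda_{D'}$.

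For surjectivity, let $\sigma\in S_D$. Consider the functional $\langle\cdot,\sigma\rangle$ on $\mathbb F^D$ and the functional $\Phi(\lambda)\mapsto\langle\lambda,b\rangle$ on $\Phi(\Lambda_{D'})$. They agree on the intersection of their domains, which is $\Phi(\Lambda_D)$. A common extension to $\mathbb F^{D'}$ gives a member of $S_{D'}$ restricting to $\sigma$.

Finally, $\Lambda_\emptyset=\{0\}$. Thus $S_\emptyset$ is nonempty, and by surjectivity so is every $S_D$. ∎

Both of our constructions assign a graph $\Gamma_b$ to systems of the form (1), over one or more primes. Each node has a type and a possibly empty tuple of coordinates, and each coordinate belongs to a variable $x_{ij}$. The *scope* of a type is the set of indices $i$ to which its coordinates belong. Every scope has at most three elements.

An assignment $\sigma$ to the variables with index in $D$ defines a *translation* of the nodes with scope in $D$. It adds $\sigma_{ij}$ to each coordinate belonging to $x_{ij}$. We use the following property.

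> **(T)** If $\sigma$ satisfies all equations (1) with $e\subseteq D$, then its translation is an isomorphism between the subgraphs of $\Gamma_0$ and $\Gamma_b$ induced by the nodes with scope in $D$.

**Lemma A.3.** *Suppose that (T) holds, that $\mathcal E$ is $(r,\varepsilon)$-expanding, and that $6k\le\varepsilon r$. Then $\Gamma_0\equiv_k\Gamma_b$, even with types as attributes.*

*Proof.* Let $D$ be the union of the scopes of the pebbled nodes. Duplicator maintains an assignment $\sigma$ on $D$ whose translation maps each pebbled node to its partner. For each prime, its component lies in the set $S_D$ of Lemma A.2.

When Spoiler lifts a pair, she restricts $\sigma$ to the scopes of the remaining pebbles. For each type $\tau$ separately, she extends this restriction to include the scope of $\tau$. This is possible because at most $3k\le\varepsilon r/2$ indices are involved. By (T), the extension translates the nodes of type $\tau$ in $\Gamma_0$ bijectively to those in $\Gamma_b$.

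She plays the union of these bijections and keeps the extension for the type that Spoiler selects. By (T), the new position is a partial isomorphism. ∎

### A.3 Proof of Theorem 4.3

*Proof of Lemma 4.2.* Let $M$ be the number of tuples covered at $i$. Spokes have degree two, so a cycle through a spoke of $z_i$ uses the edge from that spoke to $z_i$. A cycle therefore contains at most two spokes of $z_i$ and covers at most one tuple. Hence $M\le|\mathcal B|$.

The parity of the number of edges between $z_i$ and the spokes $s_i^+$ is a linear functional on the cycle space. It equals $1$ on the cycle
$$
z_i,\ s_i^+(0,0),\ w_i^+(0,0),\ y_{i1}(0),\ \rho,\ y_{i3}(0),\ w_i^-(0,0),\ s_i^-(0,0).
$$
Since $\mathcal B$ generates, the functional equals $1$ on some member of $\mathcal B$. That member passes through $z_i$ using one spoke of each sign. Thus
$$
1\le M<p_1p_2p_3p_4.
$$
Some $p_j$ therefore does not divide $M$. Since $M=\sum_{x\in\mathbb F_{p_j}}m_{ij}(x)$, the function $m_{ij}$ is not constant. ∎

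*Proof of Theorem 4.3.*

**The graphs.** Choose $u=O(k)$ large enough that Lemma A.1 applies and $\alpha u\ge12k$. Let $\mathcal E$ be the list from that lemma. By Bertrand's postulate there are primes $p_j\in(2^{j-1}P,2^jP]$ for $j\in[4]$. They are distinct, and their product exceeds $P^4$. For each $j$, take $(b_{ej})_e$ from property 2 of Lemma A.1. Set $G=G_0$ and $H=G_b$.

Each row of the table in Definition 4.1 contributes $O(uP^2)$ nodes and edges, which gives the size bound.

Translations preserve every adjacency rule in the table. For $e\subseteq D$, an assignment satisfying equation $(e,j)$ translates the tuples with sum $0$ onto the tuples with sum $b_{ej}$. So (T) holds, and Lemma A.3 gives $G\equiv_kH$.

**What the colors determine.** Every color determines the type of its node and its earlier colors. The following quantities are recovered by rules that are the same in both graphs and for all families.

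- The color $\chi_0$ of a spoke $s$ of $z_i$ gives the number of spokes of $z_i$ of the opposite sign in $\mathcal C(s)$.
- The color $\chi_1$ of a pair node gives this number for its spoke.
- The color $\chi_2(y_{ij}(x))$ gives the sum of these numbers over its adjacent pair nodes. This sum is $m_{ij}(x)$.
- The color $\chi_3(f_{ijd}(x))$ gives $m_{ij}(x+d)$.
- The color $\chi_4(o_{ij}(x))$ gives the function $d\mapsto m_{ij}(x+d)$.
- The color $\chi_5\big(q_{ej}((x_i)_{i\in e})\big)$ gives the function $d\mapsto m_{ij}(x_i+d)$ for each $i\in e$.

**Separation.** Suppose that $R_5(G,\mathcal B)=R_5(H,\mathcal B')$. Write $m_{ij}$ for the functions of $(G,\mathcal B)$ and $m'_{ij}$ for those of $(H,\mathcal B')$. By Lemma 4.2, there is $j\in[4]$ such that
$$
U=\{i:m_{ij}\text{ is not constant}\}
$$
has at least $u/4$ elements.

Let $i\in U$. The color of the node $o_{ij}(0)$ of $G$ also occurs in $H$, necessarily at a node $o_{ij}(\sigma_i)$. Therefore
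$$
m'_{ij}(\sigma_i+d)=m_{ij}(d)\qquad\text{for all }d\in\mathbb F_{p_j}.\tag{2}
$$
Only one element $\sigma_i$ satisfies (2). Indeed, the difference of two distinct solutions would be a nonzero period of $m_{ij}$, which would make $m_{ij}$ constant.

Now let $e\in\mathcal E$ with $e\subseteq U$. The color of the node $q_{ej}(0,0,0)$ of $G$ occurs in $H$ at some node $q_{ej}((x_i)_{i\in e})$. Each $x_i$ then satisfies (2), so $x_i=\sigma_i$. Since this node exists in $H$, we have $\sum_{i\in e}\sigma_i=b_{ej}$.

Thus $\sigma$ solves all equations of the $j$-th system that lie inside $U$. This contradicts the choice of $b$.

**Cycle bases.** If $P^2\ge Kk$, each graph has at most $P^4$ edges. Every cycle basis then has at most $P^4$ members, which proves the last assertion. ∎

*Proof of Corollary 4.4.* Assume $P^2\ge u$. The graph $G_b$ has $T=O(uP)$ types. For each type $\tau$ other than those of hubs and spokes, add a *tag* node adjacent to all nodes of type $\tau$. Assign to the tags distinct triples $(a_1,a_2,a_3)$ of positive integers that are at most $\lceil T^{1/3}\rceil$. Attach to each tag $a_\ell$ pendant paths of length $\ell$, for $\ell=1,2,3$. Do this identically in $G_0$ and $G_b$.

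The enlarged graphs have $O(uP^2+T^{4/3})=O(uP^2)$ nodes and edges. So a suitable $P=\Theta(\sqrt k)$ again bounds the size of every basis by $P^4$. Give each new node its own type, with empty scope. Then (T) still holds, and the graphs are $k$-WL-equivalent. They remain so when all attributes are made constant.

The first six conventional layers recover the types that we need.

- Three layers identify the nodes of the pendant paths and their distances to the ends of those paths.
- The fourth identifies each tag and its triple.
- The fifth gives every tagged node its type.
- The sixth gives every spoke its type, through its pair node.

Hubs and spokes have gained no edges, so the proof of Lemma 4.2 is unchanged. The decoding and separation steps above never use the type of a hub. They therefore apply with the colors after six layers as attributes. ∎

### A.4 Proof of Theorem 4.5

There is $\varepsilon>0$ such that, for all large even $N$, some cubic graph on $N$ vertices has at least $\varepsilon|S|$ edges leaving every vertex set $S$ with $|S|\le N/2$ (Bollobás, 1988). Take its edges as indices. For each vertex, put the triple of incident edges in $\mathcal E$. This list is $(N/2,\varepsilon)$-expanding, and each index lies in exactly two triples. Choose $N=O(k)$ with $\varepsilon N\ge12k$.

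For $b\in\mathbb F_2^{\mathcal E}$, define an unattributed graph $Y_b$ as follows.

- Each index $i$ has two adjacent *value nodes* $y_i(0)$ and $y_i(1)$.
- For each $e\in\mathcal E$ and each tuple $(x_i)_{i\in e}$ with sum $b_e$, an *equation node* is adjacent to the three nodes $y_i(x_i)$.
- Each index $i$ has two *hubs* $z_{i1}$ and $z_{i2}$. For $h\in\{1,2\}$ and $x\in\mathbb F_2$, there are $h+1$ *spokes* $s_{iha}(x)$, with $a\in[h+1]$. Each is adjacent to $z_{ih}$ and $y_i(x)$. They form *side $x$* of that hub.

Value nodes have degree 10, equation nodes degree 3, hubs degree 4 or 6, and spokes degree 2. The graph is connected and has $25N$ nodes.

It has no triangle. Deleting the edges $y_i(0)y_i(1)$ makes it bipartite, and the ends of such an edge have no common neighbor.

It has no bridge. Edges at spokes lie on 4-cycles, and the edges $y_i(0)y_i(1)$ lie on 5-cycles. The edges at the four nodes of one equation form a subdivided $K_4$.

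Let $\mu(y)$ be the number of neighbors $v$ of $y$ with $|\mathcal C(v)|=4$.

**Lemma A.4.** *For the fundamental basis of any spanning tree $F$ of $Y_b$, and for every index $i$, we have $\mu(y_i(0))\ne\mu(y_i(1))$.*

*Proof.* There is no bridge, so each edge lies on a basis cycle. Hence $\mathcal C(v)$ contains $v$ and all its neighbors. There is no triangle, so it also contains a node at distance two from $v$. Thus nodes of degree at least three have $|\mathcal C(v)|\ge5$, and only spokes contribute to $\mu$.

Fix a hub $z=z_{ih}$. Call a spoke *full* if both its edges belong to $F$, and call a side *active* if it has a full spoke. Each side has at most one full spoke, since $F$ is acyclic. At least one side is active, since $F$ is connected.

A spoke on side $x$ that is not full is a leaf of $F$. It lies on exactly one fundamental cycle, which consists of the spoke and the path in $F$ from $z$ to $y_i(x)$. If side $x$ is active, this cycle has four nodes and uses no spoke of the other side. Otherwise it passes through $y_i(1-x)$ and has at least five nodes.

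Next consider a full spoke, on side $x$. The parity of the number of edges from $z$ to side $x$ is nonzero on a 5-cycle through $z$, $y_i(0)$ and $y_i(1)$. So some basis cycle uses one spoke from each side, and it has at least five nodes. By the previous paragraph, its spoke on the active side $x$ is the full one. Hence full spokes do not contribute to $\mu$.

It follows that the spokes of $z_{ih}$ contribute $h$ to $\mu(y_i(x))$ if side $x$ is active, and $0$ otherwise. Therefore
$$
\mu(y_i(0))-\mu(y_i(1))=\delta_1+2\delta_2,\qquad\delta_h\in\{-1,0,1\},
$$
where $\delta_h=0$ exactly when both sides of $z_{ih}$ are active. If $\delta_1=\delta_2=0$, then $F$ contains two different paths from $y_i(0)$ to $y_i(1)$, which is impossible. In every other case $\delta_1+2\delta_2\ne0$. ∎

*Proof of Theorem 4.5.* Let $G=Y_0$, and let $H=Y_b$ for a vector $b$ with exactly one nonzero entry. Translations preserve all three adjacency rules, so (T) holds. Lemma A.3 gives $G\equiv_kH$.

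Fix a fundamental basis of either graph, and write $c\in\{0,b\}$ for its right-hand side. Call a value node *selected* if its value of $\mu$ exceeds that of its unique neighbor of degree 10. By Lemma A.4, each index $i$ has exactly one selected node $y_i(\xi_i)$.

The color $\chi_0(v)$ determines $|\mathcal C(v)|$, so $\chi_1$ determines degrees and $\mu$. Hence $\chi_2$ determines whether a node is selected. Consequently $\chi_3$ determines whether a node has degree three and three selected neighbors. Let $\psi$ be the indicator of this condition. It does not depend on $k$.

The sum $\sum_v\psi(\chi_3(v))$ is the number of equations satisfied by $\xi$. Each index lies in two triples, so the number of violated equations is congruent modulo 2 to
$$
\sum_{e\in\mathcal E}\Big(c_e+\sum_{i\in e}\xi_i\Big)\equiv\sum_{e\in\mathcal E}c_e .
$$
The total number $N$ of equations is even. The number of satisfied equations is therefore even on $G$ and odd on $H$, for every spanning tree. ∎
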